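# Finding Mutated Subnetworks Associated with Survival while Correcting for Covariates, in the Single-Pathway Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutations that affect survival in cancer are spread over the genes of a pathway, and they are confounded with age, stage, subtype and treatment. Hansen and Vandin asked how to find a subnetwork associated with survival efficiently when such covariates are corrected for, by stratification or by Cox regression.

We answer this question in a proportional hazards model with bounded hazard ratios, in which a mutation in any of $k$ unknown genes multiplies the hazard by a common factor. The mutation matrix, the strata and their baseline hazards are arbitrary. For stratification, we reduce the maximization of the unnormalized stratified log-rank statistic to (connected) maximum coverage in polynomial time. With $n$ genes, $m$ patients and at most $\nu$ pathway genes mutated per patient, the reduction preserves the approximation ratio up to an additive $O(\sqrt{\nu km\ln(nm)})$. For statistical query algorithms this loss is necessary in the worst case, up to the logarithm. For regression on any number of covariates, we give a polynomial-time test of association. Under an overlap condition and with polynomially many patients, we also find a gene set that approximately identifies the patients mutated in the pathway. Without overlap, finding any gene set whose likelihood ratio is comparable to that of the pathway is NP-hard under randomized reductions.

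## 1 Introduction

Large cancer studies record both the somatic mutations and the survival of their patients. Different patients disrupt the same pathway through different genes, so the natural unit of analysis is a group of genes. Patients with a mutation in the group are compared with the others, usually by the log-rank test. Hansen and Vandin [12] formulated the search for the best connected group of $k$ genes in an interaction network. They proved it NP-hard and proposed the color-coding algorithm NoMAS.

An unadjusted comparison can mislead. A gene that is mutated mostly in older patients appears to shorten survival even if it has no effect. The standard remedies are to compare patients only within strata, or to include the covariates in a Cox regression [5]. Both are routine for a given group of genes. How to *search* efficiently under either correction was left open in [12], for subnetworks and for combinations of genomic features in general.

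The correction changes the nature of the search. Without covariates, all patients mutated in a pathway gene are at high risk, and the gene can be recognized by this property. With covariates, only relative risk is visible. A matched pair of two mutated patients behaves exactly like a pair of two unmutated patients. A pathway gene may thus occur mostly in pairs that show no effect, and may score lower than unrelated genes.

Our approach uses *calibrated forecasting*. We present each death as a comparison between two patients, and forecast which of the two died. Known techniques make such forecasts nearly unbiased on the comparisons that involve any given gene. We prove that these polynomially many conditions force the forecasts to be nearly as accurate as those of someone who knows the pathway. The genes are then read off from the forecasts.

### 1.1 Our Contribution

We assume that survival follows a Cox model with one pathway of at most $k$ genes and bounded hazard ratios. We assume nothing about how mutations are distributed or how they depend on the covariates. Our contribution has three parts.

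First, we treat stratification, with any number of strata of any sizes. Any $\alpha$-approximation for maximum coverage, with or without connectivity, yields a set of at most $k$ genes whose unnormalized stratified log-rank statistic is at least
$$\alpha\cdot OPT-O\big(\sqrt{\nu km\ln(nm)}\big)$$
(Theorem 2). Here $\nu\le k$ is the largest number of pathway genes mutated in one patient. The reduction takes $O(nm^2\log m)$ operations for every $k$. Without connectivity, $k$ genes achieve the optimal ratio $1-1/e$, and $O(k)$ genes achieve any fixed ratio below $1$. If $\nu=O(1)$, as for mutually exclusive mutations, and $OPT=\Omega(m)$, then $O(k\ln(nm))$ patients make the additive term a small fraction of $OPT$.

Second, we show that efficient statistical query algorithms cannot avoid a loss of order $\sqrt{\nu km}$ in the worst case (Theorem 3). Exhaustive search has no such loss. The failure of mutual exclusivity therefore has a computational price.

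Third, we treat Cox regression on $d$ covariates, together with arbitrary strata, in time polynomial in $n$, $m$, $k$ and $d$ (Theorem 4). We give a valid test whose statistic is at least the best adjusted log-likelihood ratio of $k$ genes, up to $\tilde O((k^3(d+1))^{1/4}m^{3/4})$. If the covariates of mutated and unmutated patients overlap and $m$ exceeds a polynomial bound, we also find a gene set that approximately separates the two groups. Without overlap, finding a high-scoring gene set is NP-hard, even on instances where the test detects the association (Theorem 1).

### 1.2 Related Work

NoMAS [12, 2] takes time exponential in $k$. The guarantee stated in [12] is for the unnormalized statistic without covariates. It requires $\Omega(k^5\ln n)$ patients and independent mutations outside the subnetwork. That model does not assume proportional hazards and aims at exact recovery, so it is incomparable with ours. Significant pattern mining handles survival [18] and, for binary outcomes, categorical covariates [17], by pruned enumeration that is exponential in the worst case. Connected maximum coverage was introduced for cancer data in [20]; see [3] for recent algorithms.

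Deleting inconsistent variables and then covering is Haussler's method for learning sparse disjunctions [13]. Kearns [16] made it tolerate label noise of a uniform rate. Models that combine Boolean rules with linear predictors appear in [15, 4]. In these works each example has its own label, whereas we observe only noisy differences between examples.

Several of our tools are borrowed. Drawing one control per death is the nested case-control design [10]. The unbiasedness conditions are a form of multicalibration [14, 11]. We enforce them by defensive forecasting [21], with Foster's two-point randomization [8] and the Gaussian mixture martingale used in [1]. The test is an instance of universal inference [22], and the lower bound uses the correlation method of [7]. Globus-Harris et al. [9] showed that multicalibration implies optimal prediction exactly when a weak learning condition holds. Our Lemmas 4 and 5 prove implications of this kind for differences of disjunctions, with explicit rates.

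## 2 Methods and Algorithms

Section 2.1 defines the model and the problem, and gives the hardness results. Section 2.2 describes the algorithm, and Section 2.3 analyzes it. Complete proofs are in the Appendix.

### 2.1 Computational Problem

We are given a fixed mutation matrix for $n$ genes and $m$ patients, a partition of the patients into strata, and covariates $z_j\in\mathbb R^d$. For a gene set $S$, let $u_S(j)=1$ if patient $j$ has a mutation in $S$, and $u_S(j)=0$ otherwise.

Number the observed deaths $t=1,2,\dots$ in order of time, with no ties. Let $J_t$ be the patient who dies. Let $R_t$ be the set of patients of that stratum who are at risk just before the death. Let $\bar u_{S,t}$ be the mean of $u_S$ over $R_t$. The *stratified log-rank statistic* is
$$V(S)=\sum_t\big(u_S(J_t)-\bar u_{S,t}\big).$$

In the Cox model, the hazard of patient $j$ is $e^{\eta_j}$ times an unknown baseline hazard of the stratum. Censoring is non-informative, and may depend on mutations and covariates. We use only the following standard consequence: given the earlier deaths, their risk sets and $R_t$,
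$$\Pr(J_t=j)=e^{\eta_j}\Big/\sum_{i\in R_t}e^{\eta_i}\qquad(j\in R_t).\tag{1}$$
Matched case-control studies with one case per matched set also satisfy (1) under the logistic model.

There is an unknown pathway $D$ with $|D|\le k$. Patients with $u_D(j)=1$ are called *carriers*. Each patient has at most $\nu$ mutated genes in $D$, where $1\le\nu\le k$. Fix a known constant $B\ge1$, and let $0\le\beta\le B$. We consider two models.

- **Stratified model.** Here $\eta_j=\beta u_D(j)+\xi_j$, with arbitrary fixed $\xi_j\in[0,\zeta]$ and $\zeta\le B$. We set $d=0$. The usual model has $\zeta=0$. A positive $\zeta$ allows for residual confounding within strata.
- **Regression model.** Here $\eta_j=\beta u_D(j)+\gamma\cdot z_j$ with $\|\gamma\|\le B$. The norm $\|h\|$ is the maximum of $|h\cdot(z_a-z_b)|$ over patients $a,b$ in a common stratum.

Let $\mathcal F$ be the family of all sets of at most $k$ genes, or of those that are connected in a given network. We assume $D\in\mathcal F$.

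**The max (connected) $k$-set stratified log-rank problem.** Find $S\in\mathcal F$ maximizing $V(S)$. We write $OPT$ for the maximum.

The following limits hold within the model. The second explains why we do not normalize $V$.

**Proposition 1.** *Fix $\delta>0$ and consider the stratified model with $\zeta=0$. Unless NP = RP, no randomized polynomial-time algorithm that returns at most $k$ genes can, with probability $2/3$,*

*(a) guarantee $V(S)\ge(1-1/e+\delta)\,OPT-n^{O(1)}m^{1-\delta}$, or*

*(b) approximate the maximum of $V(S)/\sigma(S)$ within a constant factor, where $\sigma(S)^2=\sum_t\bar u_{S,t}(1-\bar u_{S,t})$ and $0/0=0$.*

**Recovery error.** For a function $F$ of two patients, put
$$\Pi[F]=\sum_t\frac1{|R_t|^2}\sum_{\substack{a,b\in R_t\\u_D(a)=1,\ u_D(b)=0}}F(a,b),\qquad \mathrm{err}(S)=\Pi\big[1-u_S(a)+u_S(b)\big].$$
Thus $\mathrm{err}(S)$ counts the patients that $S$ misclassifies. Each is weighted by how often it is at risk together with patients of the other status. In a matched pair with one carrier and a death while both are at risk, each patient has weight $1/4$.

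**Comparisons.** For each death draw a control $J'_t$ uniformly from $R_t$, and a uniform sign $y_t$. Put $(a_t,b_t)=(J_t,J'_t)$ if $y_t=1$, and $(a_t,b_t)=(J'_t,J_t)$ otherwise. Write
$$f_S(t)=u_S(a_t)-u_S(b_t),\qquad \Delta_t=z_{a_t}-z_{b_t}.$$
A sequence $p=(p_t)$ of log-odds has log-likelihood $\mathcal L(p)=-\sum_t\ln(1+e^{-y_tp_t})$. This is the nested case-control form of Cox's partial likelihood. In the regression model we score a gene set by
$$LR(S)=\max_{\|\gamma'\|\le B,\ |\beta'|\le B}\mathcal L(\gamma'\cdot\Delta+\beta'f_S)-\mathcal L_0,\qquad \mathcal L_0=\max_{\|\gamma'\|\le B}\mathcal L(\gamma'\cdot\Delta).$$

**Theorem 1.** *Fix $0<\delta<1/4$. Unless NP = RP, no randomized polynomial-time algorithm for the regression model finds, with probability $2/3$, a gene set $S$ of any size with $LR(S)\ge m^{-\delta/2}LR(D)$. This holds even on instances where $LR(D)\ge m^{1-\delta}$ with probability $1-o(1)$.*

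Finding genes in the regression model therefore needs a further condition. We say that the data have *overlap $\kappa\in(0,1]$* if
$$\Pi\big[\big((h\cdot(z_a-z_b))^+\big)^2\big]\ge\kappa m\|h\|^2\qquad\text{for all }h\in\mathbb R^d.\tag{2}$$
Here $x^+=\max(x,0)$, and later $x^-=(-x)^+$. The condition says that carriers are often compared with non-carriers, and that no linear function of the covariates nearly separates the two groups.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ depend only on $B$, unless stated otherwise. "With high probability" means with probability at least $1-1/(nm)$. We put
$$L=C_0\big(\ln n+(d+1)\ln m\big)$$
for a large constant $C_0$. Running times count operations on real numbers. Protective pathways are handled by negating $y_t$ and $V$.

### 2.2 Algorithm

We call the algorithm Calibrated Pathway Search (CaPS). It draws the comparisons, forecasts their outcomes, and then solves a coverage problem.

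**Forecasting.** Forecasts of $y_t$ lie on a grid of $2m+1$ equally spaced points from $-\tanh B$ to $\tanh B$. A *test* is a vector-valued function $\psi(a,b,\mu)$ of two patients and a forecast. Given tests $\psi_1,\dots,\psi_N$, write $\psi_{i,t}=\psi_i(a_t,b_t,\mu_t)$. Summing over the comparisons processed so far, we maintain
$$Y_i=\sum_t\psi_{i,t}(y_t-\mu_t),\qquad A_i=I+\sum_t\psi_{i,t}\psi_{i,t}^\top,\qquad W=\frac1N\sum_{i=1}^N\frac{\exp(Y_i^\top A_i^{-1}Y_i/2)}{\sqrt{\det A_i}}.$$
At comparison $t$, let $W^\pm(\mu)$ be the next value of $W$ if $\mu_t=\mu$ and $y_t=\pm1$. Put $G(\mu)=(W^+(\mu)-W^-(\mu))/2$. Without looking at $y_t$, choose $\mu_t$ as follows.

1. If $G\le0$ at the lowest grid point, choose that point.
2. Otherwise, if $G\ge0$ at the highest grid point, choose that point.
3. Otherwise, find by bisection adjacent points $\mu<\mu'$ with $G(\mu)>0\ge G(\mu')$. Randomize between them so that $\mathbf E\,G(\mu_t)=0$.

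**Deleting and covering.** An *$(\alpha,k')$-cover routine*, with $\alpha\le 1$ and $k'\ge k$, receives a set of allowed genes and a multiset of patients. It returns at most $k'$ allowed genes, which are connected in the connected problem. They cover at least $\alpha$ times as many patients as any allowed member of $\mathcal F$.

This step takes labels $\hat f(t)\in\{-1,0,1\}$ and a threshold $H$. If $\hat f(t)=1$, we presume that $a_t$ is a carrier and $b_t$ is not. If $\hat f(t)=-1$, we presume the reverse. Delete every gene that is mutated in the presumed non-carrier of more than $H$ comparisons. Then run the cover routine on the remaining genes and the multiset of presumed carriers.

**Stratified model.** Put $\mathrm{sgn}(0)=1$. Given a forecast $\mu$, call $a$ the *high* patient and $b$ the *low* patient if $\mu\ge0$, and conversely otherwise. The tests are
$$\mathrm{sgn}(\mu)\cdot\mathbf 1[|\mu|\ge\theta]\cdot\chi .$$
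Here $\theta$ is a non-negative grid point. The factor $\chi$ is $1$, or the indicator that a given gene is mutated in the high patient, or the same for the low patient.

After forecasting, consider each $\theta=2^{-i}$ in $[1/(4m),1/2]$. Delete and cover with
$$\hat f(t)=\mathrm{sgn}(\mu_t)\mathbf 1[|\mu_t|\ge\theta],\qquad H=4L/\theta^2.$$
Return the resulting set with the largest $V$. The values of $\beta$, $\nu$ and $\zeta$ are not needed.

**Regression model.** Discard the directions $h$ with $\|h\|=0$. Change coordinates so that $(z_a-z_b)(z_a-z_b)^\top$ averages to the identity over pairs in a common stratum. Then $\|h\|_2\le\|h\|$ and $\|\Delta_t\|_2\le m$. Write $p=2\operatorname{artanh}\mu$ for the forecast log-odds. The tests are
$$\chi(a)\,\chi'(b)\,(z_a-z_b,\ 1,\ p),$$
where each of $\chi,\chi'$ is $1$ or the mutation indicator of a gene. After forecasting, output the statistic $\Lambda=\mathcal L(p)-\mathcal L_0$.

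To find genes, we are also given $\beta_0$ with $0<\beta_0\le\beta$. Put $\varepsilon=(k^3L/m)^{1/4}$, and let $C_1$ be the constant of Lemma 5.

1. Solve the convex program: minimize $\beta'\ge0$ over $(\gamma',\beta')$, subject to $\|\gamma'\|\le B$ and
$$\sum_t\big((|p_t-\gamma'\cdot\Delta_t|-\beta')^+\big)^2\le C_1\varepsilon m.$$
Round the resulting $\gamma'$ to $\hat\gamma\in m^{-3}\mathbb Z^d$.
2. Put $r=p-\hat\gamma\cdot(z_a-z_b)$. Forecast the same comparisons again. This time use the tests above together with their products with $\mathbf 1[r\ge\beta_0/2]$ and with $\mathbf 1[r\le-\beta_0/2]$.
3. Using the new forecasts, delete and cover with
$$\hat f(t)=\mathrm{sgn}(r_t)\mathbf 1[|r_t|\ge\beta_0/2],\qquad H=16C_1\sqrt{kmL}/\beta_0^2.$$

### 2.3 Analysis of CaPS

Our main result is the following.

**Theorem 2.** *In the stratified model, CaPS uses $O(nm^2\log m)$ operations and $O(\log m)$ calls to an $(\alpha,k')$-cover routine. Put*
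$$\mathcal E'=\sqrt{(\nu k+k')mL}+\nu\zeta m.$$
*With high probability its output $S$ satisfies*
$$V(S)\ge\alpha\,OPT-C\mathcal E'$$
*and, if $\beta>0$,*
$$\mathrm{err}(S)\le C\big((1-\alpha)m+\mathcal E'/\beta\big).$$

The following polynomial-time routines can be used, for any $0<\epsilon\le1/e$ and any fixed $\delta>0$.

| Problem | $\alpha$ | $k'$ | Routine |
|---|---|---|---|
| unconstrained | $1-1/e$ | $k$ | greedy |
| unconstrained | $1-\epsilon$ | $\lceil k\ln(1/\epsilon)\rceil$ | greedy |
| connected | $\Omega_\delta(k^{-\delta})$ | $k$ | [3, Theorem 1.1] |
| connected | $1-\epsilon$ | $k\lceil k\ln(1/\epsilon)\rceil$ | rooted greedy |

The last routine tries each root in the network of allowed genes. It runs the greedy algorithm on the genes within distance $k-1$ of the root, and joins the chosen genes to the root by shortest paths. By Proposition 1, the ratio in the first row is optimal.

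The additive term in Theorem 2 exceeds the sampling noise by a factor of about $\sqrt\nu$. To show that this factor is needed, we use the statistical query model of [7]. The oracle $\mathrm{VSTAT}(s)$ represents access to $s$ independent strata. A query is a $[0,1]$-valued function of one stratum. If its mean is $p$, the oracle may return any value within $\max\{1/s,\sqrt{p(1-p)/s}\}$ of $p$. Let $\bar V(S)$ be the expectation of $V(S)$ on $s$ independent strata.

**Theorem 3.** *Fix an integer $\ell\ge1$. Let $\nu$ be sufficiently large, $k$ a multiple of $\nu$, and $n\ge(2k)^{12}$ a multiple of $k$. There are an integer $s=k\nu^{O(\ell)}$ and a family of distributions $P_D$ on matched pairs, in the stratified model with $\zeta=0$ and $\beta=\ln2$, such that:*

*(a) $\bar V(D)\ge c_\ell\sqrt{\nu ks}$ for every $D$ in the family, where $c_\ell>0$ depends only on $\ell$;*

*(b) for a random $D$ and suitable valid answers, every algorithm making at most $n^{\ell/2}$ queries to $\mathrm{VSTAT}(s)$ outputs a set with $\bar V(S)\le\sqrt s$, with probability at least $1-2n^{-1/2}$.*

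In these instances only a fraction $\nu^{-\Theta(\ell)}$ of the pairs contain exactly one carrier. We do not claim that the factor $\sqrt\nu$ is necessary when that fraction is constant.

For regression we have the following.

**Theorem 4.** *In the regression model, CaPS takes time polynomial in $n,m,d$, plus one call to the cover routine.*

*(a) If $\beta=0$, then $\Pr(\Lambda\ge\lambda)\le e^{-\lambda}$ for all $\lambda$. For every $\beta$, with high probability,*
$$\Lambda\ge\max_{|S|\le k}LR(S)-C(k^3L)^{1/4}m^{3/4}.$$

*(b) With high probability, if the data have overlap $\kappa$ and $m\ge Ck^3L/(\kappa\beta_0^2)^4$, then the output $S$ satisfies*
$$\mathrm{err}(S)\le C\big((1-\alpha)m+k'\sqrt{kmL}/\beta_0^2\big).$$

By part (a), $\min(1,e^{-\Lambda})$ is a valid covariate-adjusted $p$-value for the whole search. It needs neither permutations nor overlap. In part (b), either routine with $\alpha=1-1/m$ gives an error of order $\sqrt m$, up to factors polynomial in $k$, $L$ and $1/\beta_0$.

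## 3 Conclusion

In the single-pathway Cox model, the two standard corrections for covariates behave differently. Under stratification, maximizing the log-rank statistic reduces to maximum coverage for every mutation matrix and every choice of strata, up to an additive loss. Under regression, association can always be tested efficiently. Finding the genes is tractable with overlap and NP-hard without it.

This work is theoretical. The constants are not optimized, and CaPS has not been run on cancer data. The powers of $k$ in Theorem 4 may be improvable, and the ratio for connected sets of $k$ genes will improve with progress on connected coverage. It remains open to identify several pathways with different effects, or a pathway whose effect varies substantially between strata.

# Appendix

## A Hardness

In all lower bounds each stratum is a pair of patients, followed until its first death.

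**Proof of Proposition 1.** (a) It is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which no $k$ sets cover more than a fraction $1-1/e+\delta/2$ [6]. Make one gene for each set and $s$ pairs for each element. The first patient of a pair is mutated in the sets that contain the element. The second patient has no mutations. The first dies first with probability $2/3$.

If a cover $D$ exists, this is the stratified model with $\beta=\ln2$. By Hoeffding's inequality, with high probability every $S$ with $|S|\le k$ has
$$V(S)=\tfrac s6\,\#\{\text{elements covered by }S\}\pm O(\sqrt{kmL}).$$
For $s$ a large polynomial, the assumed algorithm covers more than a fraction $1-1/e+\delta/2$. This can be checked directly.

(b) Take an instance of set cover with budget $k-1$, and add a gene $g_0$. In every pair the first patient is mutated in $g_0$ only. Make $s^2$ pairs whose second patient has no mutations, in which the first dies first with probability $2/3$. For each element make $s^3$ pairs with fair outcomes, whose second patient is mutated in the sets that contain the element. If a cover exists, this is the model with $D$ equal to the cover plus $g_0$.

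With high probability, every $S$ with $|S|\le k$ has
$$V(S)=\tfrac{s^2}6\mathbf 1[g_0\in S]\pm O\big(\sigma(S)\sqrt{kL}\big).$$
We have $\sigma(D)=s/2$, so $D$ scores $s/3-O(\sqrt{kL})$. If $S$ contains $g_0$ and misses an element, then $\sigma(S)\ge s^{3/2}/2$. Hence every set that does not contain a cover scores at most $\sqrt s/3+O(\sqrt{kL})$. For $s$ a large polynomial, a constant-factor approximation finds a cover. ∎

**Proof of Theorem 1.** We reduce from positive 1-in-3 SAT [19], with variables $x_1,\dots,x_{n-1}$, each occurring in some clause. Add a variable $x_0$. Let $A$ have a row $x_i+x_j+x_l-x_0$ for each clause; its operator norm is at most $n^2$. The Boolean vectors in $\ker A$ are the zero vector and the satisfying assignments extended by $x_0=1$.

Make $s$ pairs of each type $0,\dots,n-1,*$, so that $m=2s(n+1)$. Let $\rho=\Theta(m^{-\delta/3})$ be rational. The first patient of a pair of type $i\ne*$ is mutated in gene $i$, and there are no other mutations. Second patients have covariates $0$. The covariates of first patients depend only on the type. Choose them so that the vectors of values $\gamma'\cdot z$, indexed by type, form the space
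$$\{(x,-\rho x_0):x\in\ker A\}.$$
Let the first patient die first with log-odds $\rho$ in type $*$, and with log-odds $0$ in the other types. These data can be generated without knowing an assignment. If $v\in\ker A$ is a satisfying assignment, they follow the regression model with $D=\operatorname{supp}v$, $\beta=1$ and covariate effect $(-v,\rho)$.

Let $s_i$ count the comparisons of type $i$ with $a_t\ne b_t$. Among them, let $Y_i$ be the number of deaths of first patients minus that of second patients. With probability $1-o(1)$ we have $s/3\le s_i\le s$, and each $Y_i$ is within $C\sqrt{s\ln m}$ of its mean. That mean is $s_*\tanh(\rho/2)$ for type $*$, and $0$ otherwise. A vector $w$ of log-odds, indexed by type, has gain
$$\Gamma(w)=\mathcal L(w)-\mathcal L(0)=\sum_i\big(w_iY_i/2-s_i\ln\cosh(w_i/2)\big).$$
For $|w_i|\le2B$ we have $cw_i^2\le\ln\cosh(w_i/2)\le w_i^2/8$. So the true vector $(0,\rho)$ has gain at least $cs\rho^2$.

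Now let $v$ be the indicator of a set $S$ that is not a satisfying assignment with $x_0=1$. The vectors available to $S$ are $w=(x+\beta'v,-\rho x_0)$ with $x\in\ker A$. Put $r=\|x+\beta'v\|_2$. If $v=0$, then $|x_0|\le r$. Otherwise $\|Av\|_2\ge1$, so
$$|\beta'|\le\|A(x+\beta'v)\|_2\le n^2r.$$
In both cases $|x_0|\le2n^2r$. Therefore
$$\Gamma(w)\le r\big(C\sqrt{ns\ln m}+n^2s\rho^2\big)-csr^2\le C(n\ln m+n^4s\rho^4)=:\Gamma_0.$$
The case $v=0$ gives $0\le\mathcal L_0-\mathcal L(0)\le\Gamma_0$. Hence $LR(S)\le\Gamma_0$, while $LR(D)\ge cs\rho^2-\Gamma_0$.

Take $s$ to be a sufficiently large power of $n$. Then $LR(D)\ge m^{1-\delta}$ and $\Gamma_0<m^{-\delta/2}LR(D)$. The assumed algorithm must therefore return a satisfying assignment. ∎

## B Comparisons, Forecasts and Covering

Write $f=f_D$, $x_t=\eta_{a_t}-\eta_{b_t}$ and $\mu_t^*=\tanh(x_t/2)$. Then $|x_t|\le2B$ and $|\mu_t^*|\le\tanh B$. Inner products are sums over $t$. We pad all processes after the last death, so that they have $m$ steps. Constants are chosen so that the failure probabilities below sum to at most $1/(nm)$.

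Let $\hat\Pi[F]$ be the sum of $F(\text{carrier},\text{non-carrier})$ over the comparisons with $f(t)\ne0$. Note that
$$\hat\Pi[1-u_S(a)+u_S(b)]=\langle f,f-f_S\rangle\ge0.\tag{3}$$

**Lemma 1.** *(i) Given the past, $R_t$, $a_t$ and $b_t$, the mean of $y_t$ is $\mu^*_t$.*

*(ii) With high probability, $|V(S)-\langle\mu^*,f_S\rangle|\le C\sqrt{k'mL}$ for all $S$ with $|S|\le k'$.*

*(iii) For any $N$ fixed functions $F$ with values in $[0,C]$, with high probability all of them satisfy $\Pi[F]\le C\big(\hat\Pi[F]+\sqrt{m\ln(Nnm)}\big)$.*

*Proof.* Let $q_j$ be the probability in (1). The outcomes $(a,b,1)$ and $(a,b,-1)$ of $(a_t,b_t,y_t)$ have probabilities $q_a/(2|R_t|)$ and $q_b/(2|R_t|)$. This gives (i).

Since $y_tf_S(t)=u_S(J_t)-u_S(J'_t)$, we have
$$V(S)-\langle\mu^*,f_S\rangle=\sum_t\big(u_S(J'_t)-\bar u_{S,t}\big)+\sum_t(y_t-\mu_t^*)f_S(t).$$
Both sums are martingales with bounded increments. Azuma's inequality and a union bound give (ii).

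Each ordered pair in $R_t$ equals $(J_t,J'_t)$ with probability at least $e^{-2B}|R_t|^{-2}$. So the conditional means of the terms of $\hat\Pi[F]$ sum to at least $e^{-2B}\Pi[F]$. Azuma's inequality gives (iii). ∎

**Lemma 2.** *Fix $N\le Cn^2m$ tests, each of dimension at most $d+2$ and Euclidean norm at most $Cm$. With probability at least $1-e^{-L/100}$, for every $i$ and every vector $w$, the numbers $\phi_t=w\cdot\psi_{i,t}$ satisfy*
$$\Big(\sum_t\phi_t(\mu_t^*-\mu_t)\Big)^2\le\frac L2\Big(\|w\|_2^2+\sum_t\phi_t^2\Big).\tag{4}$$

*Proof.* By a Gaussian integral, $W$ is the average, over $i$ and a standard Gaussian vector $w$, of
$$\prod_t\exp\big(\phi_t(y_t-\mu_t)-\phi_t^2/2\big).$$
Hoeffding's lemma therefore gives $\frac{1+\mu}2W^+(\mu)+\frac{1-\mu}2W^-(\mu)\le W$. In particular $|G(\mu)|\le CW$. By Lemma 1(i), the expected next value of $W$ under the forecast $\mu$ is at most
$$W+(\mu_t^*-\mu)G(\mu).$$
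In cases 1 and 2 of the forecasting rule, the last term is non-positive. In case 3, $G(\mu_t)$ has mean zero and the two points are at most $1/m$ apart, so the last term has mean at most $CW/m$. Thus the final value of $W$ has mean at most $(1+C/m)^m\le e^C$.

By Markov's inequality, $W\le2e^{C+L/100}$ except with probability $e^{-L/100}/2$. For large $C_0$ this gives, for every $i$,
$$Y_i^\top A_i^{-1}Y_i\le2\ln(NW)+\ln\det A_i\le L/8.$$
Let $Y_i^*=\sum_t\psi_{i,t}(y_t-\mu_t^*)$. The mixture formed with $Y_i^*$ in place of $Y_i$ is a supermartingale by Hoeffding's lemma, so $Y_i^*$ obeys the same bound with the same probability. Hence $(Y_i-Y_i^*)^\top A_i^{-1}(Y_i-Y_i^*)\le L/2$. The Cauchy–Schwarz inequality gives (4). ∎

**Lemma 3.** *If no gene of $D$ is deleted, the covering step returns a set $S$ with*
$$\langle f,f_S\rangle\ge\alpha\langle f,f\rangle-2\|\hat f-f\|_1-k'H.$$

*Proof.* Counting with multiplicity, $\langle\hat f,f_S\rangle$ is the number of presumed carriers covered by $S$ minus the number of presumed non-carriers covered by $S$. So $D$ covers at least $\langle\hat f,f\rangle$ presumed carriers. The set $S$ covers at least $\alpha$ times as many, and at most $k'H$ presumed non-carriers. Thus $\langle\hat f,f_S\rangle\ge\alpha\langle\hat f,f\rangle-k'H$. Replacing $\hat f$ by $f$ changes each inner product by at most $\|\hat f-f\|_1$. ∎

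## C The Stratified Model

After forecasting, swap $a_t$ with $b_t$ and negate $\mu_t$ whenever $\mu_t<0$. This leaves the inner products above unchanged, and makes $\mu_t\ge0$ for all $t$. Put
$$\tau=\tanh(\beta/2),\qquad e_t=\tau f(t)-\mu_t .$$
For real $\theta\ge0$, let $Q$ be the set $\{t:\mu_t\ge\theta\}$, or its subset where a given gene is mutated in $a_t$, or the same for $b_t$. We have $|\mu_t^*-\tau f(t)|\le\zeta$. So (4) with $w=1$ gives
$$\Big|\sum_{t\in Q}e_t\Big|\le\sqrt{L|Q|}+\zeta|Q|.\tag{5}$$
The next lemma shows that these signed sums control the absolute error.

**Lemma 4.** *Assume (5), and put $\mathcal E=\sqrt{\nu kmL}+\nu\zeta m$.*

*(i) If $g\in D$, $\theta>0$ and $\theta\ge2\zeta$, then at most $4L/\theta^2$ comparisons have $\mu_t\ge\theta$ and $g$ mutated in $b_t$.*

*(ii) $\sum_t|e_t|\le21\,\mathcal E$.*

*Proof.* If $b_t$ is a carrier, then $f(t)\le0$ and so $e_t\le-\mu_t$. For the set $Q$ in (i), inequality (5) thus gives $\theta|Q|\le\sqrt{L|Q|}+\theta|Q|/2$. This proves (i).

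Let $N^a_t,N^b_t\le\nu$ be the numbers of genes of $D$ mutated in $a_t$ and in $b_t$. Sum (5) over $g\in D$ and apply the Cauchy–Schwarz inequality. For every $\theta\ge0$ we obtain the first two of the bounds
$$\Big|\sum_{\mu_t\ge\theta}N^a_te_t\Big|\le\mathcal E,\qquad\Big|\sum_{\mu_t\ge\theta}N^b_te_t\Big|\le\mathcal E,\qquad\Big|\sum_{\mu_t\ge\theta}e_t\Big|\le\frac{\mathcal E}\nu.\tag{6}$$
The third follows directly from (5), since $\nu\le k$. Put $v=2\mathcal E/m$, and note that $v\ge2\zeta$.

*Errors of known sign.* We have $e_t\le0$ when $b_t$ is a carrier, and also when $\mu_t\ge\tau$. So (6) gives
$$\sum_{u_D(b_t)=1}|e_t|\le\mathcal E,\qquad\sum_{\mu_t\ge\tau}|e_t|\le\mathcal E/\nu.\tag{7}$$
Integrating (i) over $\theta$, and using $\mathcal E^2\ge\nu kmL$, gives
$$\sum_{u_D(b_t)=1,\ \mu_t\ge v}\mu_t\le k\Big(\frac{4L}v+\int_v^\infty\frac{4L}{\theta^2}\,d\theta\Big)=\frac{8kL}v\le\frac{4\mathcal E}\nu.\tag{8}$$

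*Large forecasts.* Suppose that $a_t$ is a carrier and $e_t<0$. Then either $b_t$ is a carrier and $|e_t|=\mu_t$, or $f(t)=1$ and $\mu_t>\tau$. By (7), (8) and $N^a_t\le\nu$,
$$\sum_{\mu_t\ge v}N^a_te_t^-\le5\mathcal E.$$
The first bound in (6) now gives $\sum_{\mu_t\ge v}N^a_te_t^+\le6\mathcal E$. A positive $e_t$ forces $f(t)=1$, and hence $N^a_t\ge1$. Therefore $\sum_{\mu_t\ge v}e_t^+\le6\mathcal E$. The third bound in (6) then gives $\sum_{\mu_t\ge v}e_t^-\le7\mathcal E$.

*Small forecasts.* If $\mu_t<v$ and $b_t$ is not a carrier, then $e_t^-\le v$. With (7), this gives $\sum_{\mu_t<v}e_t^-\le vm+\mathcal E=3\mathcal E$.

In total $\sum_te_t^-\le10\mathcal E$. The third bound in (6), with $\theta=0$, gives $\sum_te_t^+\le11\mathcal E$. ∎

**Proof of Theorem 2.** There are $O(nm)$ scalar tests, and each comparison needs $O(\log m)$ evaluations of $G$. This gives the running time.

We claim that one of the candidate sets $S'$ satisfies
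$$\tau\langle f,f_{S'}\rangle\ge\alpha\tau\langle f,f\rangle-C\mathcal E'.\tag{9}$$
This is trivial if $\tau m\le8\mathcal E'$. Otherwise $\tau>8\zeta$ and $\tau>8\sqrt{k'L/m}$. The algorithm then tries some $\theta\in(\tau/4,\tau/2]$, and this $\theta$ is at least $2\zeta$. By Lemma 4(i), no gene of $D$ is deleted. Whenever $\hat f(t)\ne f(t)$ we have $|e_t|\ge\tau/4$. So Lemma 4(ii) gives $\|\hat f-f\|_1\le168\,\mathcal E/\tau$. Also
$$\tau k'H\le64k'L/\tau\le8\sqrt{k'mL}.$$
Lemma 3 now gives (9).

By Lemma 1(ii), every set $X$ of at most $k'$ genes has $|V(X)-\tau\langle f,f_X\rangle|\le C\mathcal E'$. Since $V(S)\ge V(S')$, the output $S$ also satisfies (9), with a larger constant. By (3), $OPT\le\tau\langle f,f\rangle+C\mathcal E'$. Together these prove the bound on $V(S)$.

Finally, (9) gives $\langle f,f-f_S\rangle\le(1-\alpha)m+C\mathcal E'/\tau$. We have $\tau\ge c\beta$. The bound on $\mathrm{err}(S)$ follows from (3) and Lemma 1(iii), applied to all sets of at most $k'$ genes. ∎

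## D The Statistical Query Lower Bound

**Proof of Theorem 3.**

*A code.* Put $q=\lceil(2\ell+1)\log_2(2\nu)\rceil$ and $\pi=2^{-q}$. We need a $q$-dimensional linear code in $\mathbb F_2^{2\nu}$ with two properties. Any $2\ell$ coordinates of a uniform codeword must be independent and uniform. Every nonzero codeword must have at least two ones in each half. A random generator matrix fails to give such a code with probability at most
$$(2\nu)^{2\ell}2^{-q}+2^{q+1}(\nu+1)2^{-\nu},$$
which is below $1$ for large $\nu$.

*The distributions.* Split the genes into $k$ equal groups, and the groups into $k/\nu$ modules of $\nu$ groups each. The set $D$ contains one uniformly random gene from each group. Let $y=1$ if the first patient of a pair dies first, and $y=-1$ otherwise.

Under the reference distribution $P_0$, choose a uniform module. The mutation bits of both patients are uniform in that module and zero elsewhere, and $y$ is uniform. We reveal the module to the algorithm.

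The distribution $P_D$ differs only in $y$ and in the $2\nu$ bits of the genes of $D$ in the chosen module. These bits, one half for each patient, form a uniform codeword with one uniformly chosen coordinate flipped. If the codeword is nonzero, both patients are carriers, and $y$ is uniform. If it is zero, exactly one patient is a carrier, and that patient dies first with probability $2/3$. This is the stratified model with $\beta=\ln2$.

Put $\rho=4^\ell\ell^2\pi^2/(k\nu)$ and $s=\lfloor1/(4\rho)\rfloor$. Then $\bar V(D)=s\pi/6\ge c_\ell\sqrt{\nu ks}$, which proves (a). Also $16s\le k\nu/\pi^2\le(2k)^{4\ell+4}$.

*Correlations.* Condition on the module. Let $T=T_1\cup T_2$ be a set of at most $2\ell$ of the $2\nu$ bits, split by patient, and let $\chi_T$ be its parity character. If $T\neq\emptyset$, then $\mathbf E_D\chi_T=0$. Only the zero codeword contributes to $\mathbf E_D[y\chi_T]$, so
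$$\mathbf E_D[y\chi_T]=\frac\pi3\cdot\frac{(\nu-2|T_1|)-(\nu-2|T_2|)}{2\nu}=\frac{\pi(|T_2|-|T_1|)}{3\nu}.$$

Let $K(D,D')=\mathbf E_0[(P_D/P_0-1)(P_{D'}/P_0-1)]$ and $j=|D\cap D'|$. By Parseval's identity, $K$ is an average over modules of sums of products of Fourier coefficients. Only nontrivial characters in $y$ and the shared bits contribute. Hence $|K|\le2\cdot4^j$ always. If $j\le\ell$, at most $4^\ell$ terms are nonzero in total, and
$$|K|\le\frac\nu k\,4^\ell\Big(\frac{\pi\ell}\nu\Big)^2=\rho.$$
For fixed $D$, a random $D'$ shares $j$ genes with it with probability at most $(k^2/n)^j$.

*One query.* Fix a query $\phi$, with means $p_0$ and $p_D$. Let $\mathcal A$ be the set of $D$ for which $p_0$ is not a valid answer, and suppose that it is nonempty. For $D\in\mathcal A$, the gap $\delta_D=|p_D-p_0|$ satisfies
$$0<\mathrm{Var}_0\,\phi\le p_0(1-p_0)\le p_D(1-p_D)+\delta_D\le2s\delta_D^2.$$
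By the Cauchy–Schwarz inequality, $(\mathbf E_{D\in\mathcal A}\delta_D)^2\le\mathrm{Var}_0\,\phi\cdot\mathbf E_{D,D'\in\mathcal A}|K|$. Therefore
$$\frac1{2s}\le\rho+\frac1{\Pr(\mathcal A)}\sum_{j>\ell}2\Big(\frac{4k^2}n\Big)^j.$$
Since $\rho\le1/(4s)$, we obtain
$$\Pr(\mathcal A)\le16s(4k^2/n)^{\ell+1}\le\big((2k)^6/n\big)^{\ell+1}\le n^{-(\ell+1)/2}.$$

*All queries.* Fix the coins of the algorithm and answer every query with $p_0$. Let $S$ be its output. Append the query $(1+yf_S)/2$, where $f_S$ is the difference of $u_S$ between the first and second patient. Its mean under $P_0$ is $1/2$. By a union bound, all the answers are valid with probability at least $1-2n^{-1/2}$ over $D$. In that case $|\mathbf E_D[yf_S]|\le2/\sqrt s$, and so $\bar V(S)=s\,\mathbf E_D[yf_S]/2\le\sqrt s$. ∎

## E The Regression Model

Now $x_t=\gamma\cdot\Delta_t+\beta f(t)$. Put $e_t=x_t-p_t$. Then $|e_t|\le4B$, and $\mu_t^*-\mu_t=c_te_t$ with $c\le c_t\le1/2$. For $i\in\{-1,0,1\}$, take $w=(\gamma,i\beta,-1)$ in (4). On the comparisons selected by a test, this gives
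$$\phi_t=e_t+\beta(i-f(t)).\tag{10}$$

**Lemma 5.** *Assume (4). There is a constant $C_1$ such that, for all $g,g'\in D$:*

*(i) the comparisons with $g$ mutated in $a_t$ and $g'$ mutated in $b_t$ have $\sum e_t^2\le C_1L$;*

*(ii) the comparisons with $g$ mutated in $a_t$ or in $b_t$ have $\sum e_t^2\le C_1\sqrt{kmL}$;*

*(iii) $\sum_te_t^2\le C_1\varepsilon m$.*

*Proof.* (i) Here $f(t)=0$, so (10) with $i=0$ gives $\phi_t=e_t$. Then (4) gives $(c\sum e_t^2)^2\le L(C+\sum e_t^2)$, which proves the claim.

(ii) Let $X$ be the set of comparisons with $g$ mutated in $a_t$. With $i=1$ we have $\phi_t=e_t+\beta u_D(b_t)$ on $X$. So (4) gives
$$c\sum_Xe_t^2\le C\sqrt{mL}+C\sum_{t\in X,\ u_D(b_t)=1}|e_t|.$$
By (i), summed over $g'\in D$, and the Cauchy–Schwarz inequality, the last sum is at most $C\sqrt{kmL}$. The case of $b_t$ is symmetric, with $i=-1$.

(iii) We may assume $\varepsilon\le1$. Use all comparisons and $i=0$. Then (4) gives
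$$c\sum_te_t^2\le C\sqrt{mL}+C\sum_{f(t)\ne0}|e_t|.$$
By (ii), $\sum_{f(t)\ne0}e_t^2\le Ck\sqrt{kmL}=C\varepsilon^2m$. So the right side is at most $C\varepsilon m$. ∎

**Proof of Theorem 4.** There are $O(n^2)$ tests, each of dimension at most $d+2$. The programs for $\mathcal L_0$ and $\hat\gamma$ are convex, and inverse-polynomial accuracy suffices for both. This gives the running time.

(a) Let $p'$ be any sequence of log-odds in which $p'_t$ is chosen before $y_t$ is revealed. By Lemma 1(i), $\exp(\mathcal L(p')-\mathcal L(x))$ has mean $1$. If $\beta=0$, then $\mathcal L_0\ge\mathcal L(x)$. So $\mathbf E\,e^\Lambda\le1$, and Markov's inequality gives the first claim.

The second claim is trivial if $\varepsilon>1$, so let $\varepsilon\le1$. Apply the same fact to $p'=\gamma'\cdot\Delta+\beta'f_S$. Take a union bound over all $S$ with $|S|\le k$, and over $(\gamma',\beta')$ in a grid of spacing $m^{-3}$. Rounding to this grid changes $\mathcal L$ by $O(1)$. With high probability,
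$$\max_{|S|\le k}LR(S)+\mathcal L_0\le\mathcal L(x)+CkL.$$
Taylor's theorem, Azuma's inequality and Lemma 5(iii) give
$$\mathcal L(x)-\mathcal L(p)\le\tfrac12\sum_t(y_t-\mu_t^*)e_t+\tfrac18\sum_te_t^2\le C\varepsilon m.$$
Since $kL\le\varepsilon m$, the claim follows.

(b) The assumption on $m$ says that $\varepsilon\le c\kappa\beta_0^2$, for a constant $c$ as small as we wish.

*The estimate of $\gamma$.* We have $|p_t-\gamma\cdot\Delta_t|\le\beta+|e_t|$. So $(\gamma,\beta)$ is feasible for the convex program, by Lemma 5(iii). Its solution $(\gamma',\beta')$ therefore has $\beta'\le\beta$.

Put $h=\gamma-\gamma'$. In a comparison between a carrier $a$ and a non-carrier $b$, we have $|x_t-\gamma'\cdot\Delta_t|\ge\beta+h\cdot(z_a-z_b)$. Hence
$$(h\cdot(z_a-z_b))^+\le|e_t|+(|p_t-\gamma'\cdot\Delta_t|-\beta')^+.$$
Squaring and summing gives $\hat\Pi\big[((h\cdot(z_a-z_b))^+)^2\big]\le4C_1\varepsilon m$. Rounding $\gamma'$ to $\hat\gamma$ adds $O(1)$ to this bound.

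There are $m^{O(d)}$ possible values of $\hat\gamma$, and we apply Lemma 1(iii) to all of them. With (2), this gives $\kappa m\|\gamma-\hat\gamma\|^2\le C\varepsilon m$. Thus $\|\gamma-\hat\gamma\|\le\beta_0/4$.

*The second pass.* For each fixed possible value of $\hat\gamma$, the second pass satisfies (4) except with probability $e^{-L/100}$. By a union bound it does so, with high probability, for the value actually chosen. Hence Lemma 5 also holds for the new forecasts, to which $e_t$ now refers.

We have $r_t=\beta f(t)+(\gamma-\hat\gamma)\cdot\Delta_t-e_t$. Call $t$ a *mistake* if $\hat f(t)\ne f(t)$. Every mistake has $|e_t|\ge\beta_0/4$. By Lemma 5(ii), each $g\in D$ is mutated in a patient of at most $H$ mistakes. A presumed non-carrier can be a carrier only in a mistake, so no gene of $D$ is deleted. Moreover, at most $kH$ mistakes involve a carrier.

*Mistakes without a carrier.* Let $I=\{t:\hat f(t)=1\}$; the label $-1$ is symmetric. For $g\in D$, let $X$ be the set of $t\in I$ with $g$ mutated in $a_t$. Let $n_X$ count the $t\in X$ for which $b_t$ is a carrier. These are mistakes, so Lemma 5(i) gives $n_X\le CkL/\beta_0^2$.

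The set $X$ is selected by a test of the second pass. Applying (4) and (10) with $i=1$ gives
$$c\sum_Xe_t^2\le C\sqrt{L\Big(1+n_X+\sum_Xe_t^2\Big)}+Cn_X.$$
So $\sum_Xe_t^2\le CkL/\beta_0^2$. Summing over $g\in D$ and using the Cauchy–Schwarz inequality,
$$\sum_{t\in I,\ u_D(a_t)=1}|e_t|\le Ck\sqrt{mL}/\beta_0.$$
Inequality (4) with $\phi_t=\mathbf 1[t\in I]$ gives $|\sum_Ic_te_t|\le\sqrt{mL}$. Every $t\in I$ with $u_D(a_t)=0$ has $e_t\le-\beta_0/4$. The number of such $t$ is therefore at most $Ck\sqrt{mL}/\beta_0^2\le CkH$.

Altogether $\|\hat f-f\|_1\le CkH$. Lemma 3 gives $\langle f,f-f_S\rangle\le(1-\alpha)m+Ck'H$. The bound on $\mathrm{err}(S)$ follows from (3) and Lemma 1(iii). ∎
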